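# On the price of affine invariance in nonparametric estimation of an elliptical distribution generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of an elliptical distribution is unchanged by affine maps of the data. It is usually estimated by smoothing sample Mahalanobis distances, which are unchanged as well. We ask whether this invariance costs anything when the mean and covariance are unknown and the dimension $d$ grows with the sample size $n$. Over Sobolev classes, we find the minimax risk with its exact constant, both among all estimators and among invariant ones. Each is the risk of removing a Gaussian error from the logarithm of the squared radius. The error variance is $2/(n-d)$ for invariant estimators. In general it is $c(d/n)/n$, where $c$ is explicit and increases from $2$ to $6$. Thus invariance is strictly inefficient for generators as concentrated as the Gaussian one when $d$ is proportional to $n$. The optimal risk is attained by kernel estimators that remain consistent for $d>n$, with no assumption on the covariance.

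## 1 Introduction

An elliptical distribution $\mathcal E(\mu,\Sigma,g)$ on $\mathbb R^d$ has density
$$f(x)=|\Sigma|^{-1/2}g\big((x-\mu)^\top\Sigma^{-1}(x-\mu)\big).$$
The squared radius $\xi=(X-\mu)^\top\Sigma^{-1}(X-\mu)$ then has density $s_d\,\xi^{d/2-1}g(\xi)$, where $s_d=\pi^{d/2}/\Gamma(d/2)$. We identify the generator $g$ by the constraint $\Sigma=\operatorname{Var}X$, that is, $\mathbb E\xi=d$. We observe an i.i.d. sample $X_1,\dots,X_n$.

Stute and Werner [18] estimate $g$ by kernel smoothing of the radii. Liebscher [10] transforms the radii before smoothing, and Battey and Linton [2] use sieves. Ryan and Derumigny [15] study the two tuning parameters of Liebscher's estimator for known $\mu$ and $\Sigma$. They observe that the rates do not involve $d$, and they leave open the corresponding analysis for unknown parameters.

In growing dimension, Arias-Castro and Pu [1] point out that the concentration of $\xi$ makes $g$ hard to estimate. For log-concave densities with known centre and shape, Xu and Samworth [20] obtain the squared Hellinger rate $n^{-4/5}$ in every dimension. With the sample mean and covariance plugged in, their bounds acquire terms of order $d^3/n$ or $d^{3/2}/\sqrt n$, up to logarithms. Ke, Bose and Fan [9] estimate moments of $\xi$ from small blocks of coordinates, which avoids inverting the sample covariance.

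Plugging the sample mean and covariance, or any affine equivariant substitutes, into a smoother of the radii gives an *affine invariant* estimator. This means that it does not change when every $X_i$ is replaced by $AX_i+b$ with $A$ invertible. The model and the target have the same invariance, so the restriction looks harmless. Is it? This question does not seem to have been studied, and rates of convergence cannot settle it when $d/n$ stays below one.

We answer it by computing two minimax risks exactly (Section 2). Section 3 gives an efficient estimator and its tuning parameters. Section 4 states the inequality behind the lower bounds, and Section 5 discusses extensions. All proofs are in the Appendix.

Several ingredients are classical. James and Stein [8] discovered that triangular invariance can beat full invariance in covariance estimation. The collapse of invariant statistics for $d\ge n-1$ is noted by Tyler [19]. Our kernel combines Pinsker's filter [13, 4] with deconvolution [17], and the rotation of subsamples follows Schick [16]. For independent errors with a known law, exact constants in supersmooth deconvolution are due to Efromovich [5], and vanishing noise levels were studied by Fan [6]. In our problem the errors are created by the estimation of $\Sigma$. They are dependent, and the main task is to find how small they can be made.

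**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The leading $j\times j$ block of $W$ is $W_{[j]}$, and $x_{[j]}$ consists of the first $j$ coordinates of $x$. We put $\rho^*(\omega)=\int e^{\mathrm i\omega z}\rho(z)\,dz$. Limits are taken as $n\to\infty$, and the constant $C$ may change from line to line.

## 2 Exact minimax risks

In high dimension the data lie in a thin shell, and smoothness should be measured relative to its width. Given a width $\tau=\tau_n$, let $\rho$ be the density of $Z=\tau^{-1}\log(\xi/d)$, so that
$$\rho(z)=\tau s_d\,\xi^{d/2}g(\xi),\qquad \xi=de^{\tau z}.$$
Fix an integer $\beta\ge2$ and $L>0$. Let $\mathcal G_n$ be the set of generators with $\mathbb E\xi=d$ and
$$\int(\rho^{(\beta)})^2\le L^2,\qquad \int e^{|z|}\rho(z)\,dz\le n.$$
For the Gaussian generator the natural width is $\tau^2=2/d$. For a Student generator with $\nu\to\infty$ degrees of freedom it is $\tau^2=2/d+2/\nu$. In both cases $Z$ is asymptotically standard normal. We assume throughout that
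$$(\log n)^2\le 1/\tau\le C\sqrt{\min(n,d)}.\tag{1}$$
This puts no upper limit on $d$.

The risk is a weighted mean integrated squared error,
$$\operatorname{MISE}(\hat g)=\mathbb E\|\hat\rho-\rho\|_2^2=\tau s_d^2\;\mathbb E\int_0^\infty(\hat g-g)^2\,\xi^{d-1}d\xi .$$
Let $\mathcal R_n=\inf_{\hat g}\sup\operatorname{MISE}(\hat g)$, where the supremum is over $g\in\mathcal G_n$, all $\mu$ and all positive definite $\Sigma$. Let $\mathcal R_n^{\rm inv}$ be the same quantity with the infimum restricted to affine invariant estimators.

Put $\gamma=d/n$ and
$$c(\gamma)=\begin{cases}\dfrac{2(3-\gamma)}{3-3\gamma+\gamma^2},&\gamma\le1,\\[2mm] 6-2/\gamma,&\gamma\ge1,\end{cases}\qquad\qquad c_{\rm inv}(\gamma)=\frac2{1-\gamma}\quad(\gamma<1).$$
Define
$$\sigma^2=\frac{c(\gamma)}{n\tau^2},\qquad \Omega_n=n^{1/(2\beta+1)},\qquad\lambda=\sigma\Omega_n,$$
and define $\sigma_{\rm inv}$ and $\lambda_{\rm inv}$ in the same way from $c_{\rm inv}$. Finally, let
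$$P(\lambda)=\inf_{x>0}\Big\{\frac{L^2}{x^{2\beta}}+\frac1{2\pi}\int_{-x}^x\big(1-|y/x|^\beta\big)^2e^{\lambda^2y^2}dy\Big\}.\tag{2}$$

**Theorem 1.** *Assume (1).*

1. *We have $\mathcal R_n\sim P(\lambda)\,n^{-2\beta/(2\beta+1)}$.*
2. *If $\limsup d/n<1$, then $\mathcal R_n^{\rm inv}\sim P(\lambda_{\rm inv})\,n^{-2\beta/(2\beta+1)}$.*
3. *If $d\ge n-1$, then $\liminf\mathcal R_n^{\rm inv}>0$.*

The proof is in Appendix C. The value $P(0)$ is Pinsker's constant for directly observed $Z_i$, so the unknown parameters cost nothing when $\lambda\to0$. When $\lambda\to\infty$, Lemma 5 gives
$$\mathcal R_n\sim L^2\left(\frac{\sigma^2}{\log(n\sigma^{2\beta+1})}\right)^{\beta}.\tag{3}$$
For a given width, the dimension enters only through $c(\gamma)\in(2,6)$. By the same lemma, passing from $d\ll n$ to arbitrarily large $d$ multiplies the risk by at most $3^\beta+o(1)$.

Theorem 1 and Lemma 5 also answer our question.

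**Corollary 2.** *Suppose that $d/n\to\gamma_0\in[0,1)$ and $\lambda\to\lambda_0\in[0,\infty]$. Then $\mathcal R_n^{\rm inv}/\mathcal R_n\to1$ if and only if $\gamma_0=0$ or $\lambda_0=0$. If $\lambda_0=\infty$, then*
$$\frac{\mathcal R_n^{\rm inv}}{\mathcal R_n}\longrightarrow\Big(1+\frac{\gamma_0}{(1-\gamma_0)(3-\gamma_0)}\Big)^\beta .$$

For example, take $\beta=2$ and the Gaussian width $\tau^2=2/d$. Then $\mathcal R_n\sim P(0)n^{-4/5}$ exactly when $d=o(n^{3/5})$. When $d$ is proportional to $n$, the limits are as follows.

| $d/n$ | 1/4 | 1/2 | 3/4 | 9/10 | 1 | 2 |
|---|---|---|---|---|---|---|
| $(\log n)^2\,\mathcal R_n/L^2$ | 0.088 | 0.51 | 1.65 | 2.90 | 4 | 25 |
| $(\log n)^2\,\mathcal R_n^{\rm inv}/L^2$ | 0.111 | 1 | 9 | 81 | $\infty$ | $\infty$ |

## 3 An efficient estimator and its tuning parameters

### 3.1 Weighted distances

Fix $M\ge2$ and split the sample into $M$ equal folds, discarding fewer than $M$ observations if necessary. Put
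$$m=n-n/M-1,\qquad k=\min\{d,\lfloor(1-1/M)m\rfloor\}.$$
Choose weights $q_1\ge\dots\ge q_k>0$, and set $q_{k+1}=0$.

For a fold $I$, let $\bar X$ be the mean of the observations outside $I$, and let $W=\sum_{l\notin I}(X_l-\bar X)(X_l-\bar X)^\top$. Let $\Theta_j$ be $(m-j-1)W_{[j]}^{-1}$, padded with zeros to size $d\times d$. For $i\in I$, define
$$B=\sum_{j=1}^k(q_j-q_{j+1})\Theta_j,\qquad D_i=(X_i-\bar X)^\top B(X_i-\bar X),\qquad \hat\xi_i=\frac{d\,D_i}{|I|^{-1}\sum_{l\in I}D_l}.$$
Thus $D_i$ combines the Mahalanobis distances of the nested subvectors $(X_i)_{[j]}$. All of them come from one Cholesky factorization per fold.

We will see that $\log\hat\xi_i-\log\xi_i$ is nearly Gaussian, with variance
$$v_M=2\left\{\frac{\sum_{j\le k}q_j^2(1-j/m)^{-2}}{(\sum_{j\le k}q_j)^2}-\frac1d\right\}.\tag{4}$$
We use two choices of weights.

- **Invariant weights.** Take $q_j=1$, provided that $k=d$. This gives the usual Mahalanobis distance, and $v_M\sim2/(m-d)$.
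- **Optimal weights.** Take $q_j=(1-j/m)^2$. This minimizes (4), by the Cauchy–Schwarz inequality.

### 3.2 Kernel and bandwidth

The estimator has Liebscher's form, with the logarithm as transformation and without reflection:
$$\hat g(\xi)=\frac{\xi^{-d/2}}{nhs_d}\sum_{i=1}^nK\Big(\frac{\log\xi-\log\hat\xi_i}h\Big),\qquad K(x)=\frac1{2\pi}\int_{-1}^1e^{-\mathrm itx}(1-|t|^\beta)\,e^{v_Mt^2/(2h^2)}dt.$$

**Proposition 3.** *Use either choice of weights, and put $\sigma_M^2=v_M/\tau^2$ and $\Omega=\tau/h$. Assume that $\Omega\le C\Omega_n$ and $\sigma_M^2\Omega^2\le C\log n$. For every $\epsilon>0$ and all large $n$, uniformly in $g\in\mathcal G_n$, $\mu$ and $\Sigma$,*
$$\operatorname{MISE}(\hat g)^{1/2}\le\Big\{\frac{L^2}{\Omega^{2\beta}}+\frac1{2\pi n}\int_{-\Omega}^\Omega(1-|\omega/\Omega|^\beta)^2e^{\sigma_M^2\omega^2}d\omega\Big\}^{1/2}+n^{\epsilon-1/2}e^{\sigma_M^2\Omega^2/2}.$$

The proof is in Appendix A. If $\sigma_M\Omega_n$ is bounded, one takes $\Omega=x\Omega_n$, where $x$ attains (2) at $\sigma_M\Omega_n$. If it diverges, one takes
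$$h^2=\frac{v_M}{(1-\delta)\log(n\sigma_M^{2\beta+1})},\tag{5}$$
which does not depend on $L$. For $M$ large and $\delta$ small, the two choices of weights come arbitrarily close to the two risks in Theorem 1.

## 4 Why the error cannot be reduced

Let $G$ be an $n\times d$ standard Gaussian matrix with rows $G_i$. Let $H_1,\dots,H_n$ be independent $N(0,b^2)$ variables, independent of $G$, with $b=(\log n)^{1/4}$. Put
$$Y=\operatorname{diag}(e^{\tau H_i/2})\,G,\qquad \eta_i=H_i+\tau^{-1}(|G_i|^2/d-1).$$
The variable $\eta_i$ is a linearization of the standardized log-radius of the $i$-th row of $Y$. Let $\mathcal F$ be the sequence of spans of the first $j$ columns of $Y$, for $j\le\min(n,d)$. This is what remains of $Y$ after an unknown triangular change of coordinates.

**Proposition 4.** *Assume that $\liminf\lambda>0$. Uniformly over $\omega\in\mathbb R^n$ with $\|\omega\|_\infty\le C\sqrt{\log n}/\sigma$,*
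$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\langle\omega,\eta\rangle}\,\big|\,\mathcal F\big]\Big|^2\le\exp\{-(1-o(1))\,\sigma^2|\omega|^2\}.$$
*If $\limsup d/n<1$, the same holds with $\sigma_{\rm inv}$ in place of $\sigma$ when $\mathcal F$ is only the column space of $Y$.*

The proof is in Appendix B. The right-hand side is the damping that independent $N(0,\sigma^2)$ errors would produce. The bound holds jointly for all $n$ radii, and this is what makes the exact constant accessible.

## 5 Extensions and open problems

### 5.1 The order of the coordinates

The optimal weights use an arbitrary ordering of the variables. The risk of $\hat g$ does not depend on $(\mu,\Sigma)$, and the loss is convex. Averaging $\hat g$ over permutations or rotations of the coordinates therefore cannot increase the risk. In particular, orthogonal invariance costs nothing.

### 5.2 Cases not covered

Assumption (1) excludes bounded dimensions, shells much thinner than $\min(n,d)^{-1/2}$, and widths of order one. We have not determined $\mathcal R_n^{\rm inv}$ when $d/n\to1$ from below. Our bandwidths use $\beta$ and $\tau$, and also $L$ when $\lambda$ is bounded; a data-driven choice with the same constants remains to be found. The results are asymptotic, and we have not examined finite-sample performance.

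## References

1. Arias-Castro, E., Pu, X.: Concentration of measure for radial distributions and consequences for statistical modeling. arXiv:1607.07549 (2016)
2. Battey, H., Linton, O.: Nonparametric estimation of multivariate elliptic densities via finite mixture sieves. J. Multivariate Anal. 123 (2014)
3. Bondar, J.V., Milnes, P.: Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. Z. Wahrsch. Verw. Gebiete 57 (1981)
4. Efroimovich, S.Yu., Pinsker, M.S.: Estimation of square-integrable probability density of a random variable. Problems Inform. Transmission 18 (1982)
5. Efromovich, S.: Density estimation for the case of supersmooth measurement error. J. Amer. Statist. Assoc. 92 (1997)
6. Fan, J.: Deconvolution with supersmooth distributions. Canad. J. Statist. 20 (1992)
7. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
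8. James, W., Stein, C.: Estimation with quadratic loss. Proc. Fourth Berkeley Symp. 1 (1961)
9. Ke, Z.T., Bose, K., Fan, J.: Higher moment estimation for elliptically-distributed data: is it necessary to use a sledgehammer to crack an egg? Preprint (2018)
10. Liebscher, E.: A semiparametric density estimator based on elliptical distributions. J. Multivariate Anal. 92 (2005)
11. Meckes, E.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
12. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley (1982)
13. Pinsker, M.S.: Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 16 (1980)
14. von Rosen, D.: Moments for the inverted Wishart distribution. Scand. J. Statist. 15 (1988)
15. Ryan, V., Derumigny, A.: On the choice of the two tuning parameters for nonparametric estimation of an elliptical distribution generator. arXiv:2408.17087 (2024)
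16. Schick, A.: On asymptotically efficient estimation in semiparametric models. Ann. Statist. 14 (1986)
17. Stefanski, L.A., Carroll, R.J.: Deconvoluting kernel density estimators. Statistics 21 (1990)
18. Stute, W., Werner, U.: Nonparametric estimation of elliptically contoured densities. In: Nonparametric Functional Estimation and Related Topics. Kluwer (1991)
19. Tyler, D.E.: A note on multivariate location and scatter statistics for sparse data sets. Statist. Probab. Lett. 80 (2010)
20. Xu, M., Samworth, R.J.: High-dimensional nonparametric density estimation via symmetry and shape constraints. arXiv:1903.06092 (2019)

# Appendix

## A Proof of Proposition 3

An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. We write $\zeta\prec y$ if $\{|\zeta|>n^\epsilon y\}$ is negligible for every $\epsilon>0$, uniformly in $g$, $i$ and $|\omega|\le\Omega$. Since $\|\hat\rho\|_2$ is bounded by a power of $n$, negligible events do not affect the result. Constants may depend on $M$.

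We have $k\asymp\min(n,d)$, so $k^{-1/2}\le C\tau$ by (1). Both choices of weights satisfy $M^{-2}\le q_j\le1$, $q_j=1+O(k/n)$ and $v_M\asymp1/n$.

**Step 1. Coupling with a Gaussian sample.** The $\hat\xi_i$ are unchanged by translations and by invertible lower triangular maps. We may therefore assume $\mu=0$ and $\Sigma=I_d$. Then $X_i=e^{\tau Z_i/2}U_i$, where $U_i$ is uniform on the sphere of radius $\sqrt d$ and independent of $Z_i$.

Draw independent $\chi^2_d$ variables $\chi_i^2$ and put $G_i=\chi_iU_i/\sqrt d$. These vectors are standard Gaussian and independent of all the $Z_l$. Gaussian tail bounds give, for a fixed symmetric matrix $A$ and a fixed vector $x$,
$$U_i^\top AU_i-\operatorname{tr}A\prec\|A\|_F,\qquad U_i^\top x\prec|x|.\tag{6}$$

Fix a fold $I$, and let a superscript $0$ denote quantities computed from the $G_l$. Since $k\le(1-1/M)m$, the eigenvalues of $W^0_{[k]}/m$ lie in $[1/C,C]$ with probability at least $1-Ce^{-n/C}$.

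Outside a negligible event the same holds for $W_{[k]}/m$. Indeed, for any fixed $\epsilon>0$, each $X_l$ is then $G_l$ times a factor in $[1-\epsilon,1+\epsilon]$. The first $k$ columns of the two data matrices thus differ by at most $C\epsilon\sqrt n$ in operator norm.

For such well-conditioned matrices,
$$\|B\|\le C,\qquad \operatorname{tr}B\asymp k,\qquad\|B-B^0\|_F\le Cn^{-1}\|W_{[k]}-W^0_{[k]}\|_F.\tag{7}$$
The last bound follows from $V^{-1}-V_0^{-1}=V^{-1}(V_0-V)V_0^{-1}$, applied to each leading block.

The variables $e^{\tau Z_l}-\chi_l^2/d$ are centred and independent of $U_l$, and their $L^r$ norms are at most $C_r\tau\log n$. The Marcinkiewicz–Zygmund inequality in Euclidean space therefore gives
$$|\bar X_{[k]}|\prec\sqrt{k/n},\qquad|(\bar X-\bar X^0)_{[k]}|\prec\tau\sqrt{k/n},\qquad\|W_{[k]}-W_{[k]}^0\|_F\prec\tau k\sqrt n.$$
Put $A=B/\operatorname{tr}B$ and $A^0=B^0/\operatorname{tr}B^0$. Since $|\operatorname{tr}(B-B^0)|\le\sqrt k\,\|B-B^0\|_F$, we obtain from (7)
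$$\|A-A^0\|_F+|A\bar X|+\bar X^\top A\bar X\prec\tau n^{-1/2}.\tag{8}$$

**Step 2. The size of the error.** Let $S=A^0-I_d/d$, which has trace zero. We show that
$$\|S\|\prec(nk)^{-1/2},\qquad\|S\|_F-\sqrt{v_M/2}\prec k^{-1}n^{-1/2}.\tag{9}$$
If $k<d$, then $k\asymp n$ and the first bound follows from (7). If $k=d$, it follows from $\|W^0/m-I_d\|\prec\sqrt{k/n}$ and $q_j=1+O(k/n)$.

For the second bound, let $j<l$ and partition $W^0_{[l]}$ with $W_{11}=W_{[j]}^0$. The leading block of its inverse is
$$W_{11}^{-1}+W_{11}^{-1}W_{12}W_{22\cdot1}^{-1}W_{21}W_{11}^{-1}.$$
Here $W_{11}$, the standard Gaussian matrix $W_{11}^{-1/2}W_{12}$, and the Schur complement $W_{22\cdot1}$ are independent, and the last is Wishart with $m-j$ degrees of freedom [12, Chapter 3]. By fact (F1) of Appendix D, the conditional mean of this block given $W_{11}$ is $\frac{m-j-1}{m-l-1}W_{11}^{-1}$. Hence, for $j\le l$,
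$$\mathbb E\operatorname{tr}(\Theta_j^0\Theta_l^0)=\mathbb E\operatorname{tr}\big((\Theta^0_j)^2\big)=\frac{j(m-1)(m-j-1)}{(m-j)(m-j-3)}=:\phi_j .$$
Since $\phi_j-\phi_{j-1}=(1-j/m)^{-2}+O(1/n)$, summation by parts gives
$$\mathbb E\operatorname{tr}B^0=\sum_jq_j,\qquad\mathbb E\|B^0\|_F^2=\sum_jq_j^2(1-j/m)^{-2}+O(k/n).$$

View $F=\|B^0-(\operatorname{tr}B^0)I_d/d\|_F$ and $\operatorname{tr}B^0$ as functions of the underlying $m\times k$ Gaussian matrix. On the well-conditioned set they are Lipschitz, with constants $C/\sqrt n$ and $C\sqrt{k/n}$, by the argument for (7). The complement of that set contributes exponentially little to their first two moments. This is because $\|B^0\|\le m\operatorname{tr}((W^0_{[k]})^{-1})$, and this trace is a sum of $k$ inverse $\chi^2_{m-k+1}$ variables.

Gaussian concentration, applied to Lipschitz extensions, yields
$$\operatorname{Var}(\operatorname{tr}B^0)=O(k/n),\qquad \operatorname{tr}B^0-\sum_jq_j\prec\sqrt{k/n},\qquad F-(\mathbb EF^2)^{1/2}\prec n^{-1/2}.$$
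It follows that $\mathbb EF^2=(\sum_jq_j)^2v_M/2+O(k/n)$, whose main term is of order $k^2/n$. As $\|S\|_F=F/\operatorname{tr}B^0$, this proves (9).

**Step 3. The error is nearly Gaussian.** For $i\in I$, put $N_i=\tau^{-1}U_i^\top SU_i$. Let $t=\omega/\tau$, so that $t^2\le Cn\log n$. Diagonalizing $S$ gives
$$\log\mathbb E[e^{\mathrm itG_i^\top SG_i}\mid S]=-t^2\|S\|_F^2+O(|t|^3\|S\|\,\|S\|_F^2).$$
Replacing $G_i$ by $U_i$ changes the expectation by at most $C|t|d^{-1/2}\|S\|_F$. By (9) and $k^{-1/2}\le C\tau$,
$$\mathbb E[e^{\mathrm i\omega N_i}\mid S]-e^{-\sigma_M^2\omega^2/2}\prec|\omega|n^{-1/2}.\tag{10}$$

**Step 4. Expansion of the distances.** For $|z|\le1/\tau$, define
$$\Delta_i(z)=\tau^{-1}\log\big\{(U_i-e^{-\tau z/2}\bar X)^\top A(U_i-e^{-\tau z/2}\bar X)\big\}-N_i,$$
and extend $\Delta_i$ continuously by constants. The expression in braces equals
$$1+\tau N_i+U_i^\top(A-A^0)U_i-2e^{-\tau z/2}U_i^\top A\bar X+e^{-\tau z}\bar X^\top A\bar X .$$
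By (6), (8) and (9), the last three terms and $(\tau N_i)^2$ are all $\prec\tau n^{-1/2}$. Hence
$$\|\Delta_i\|_\infty+\|\Delta_i'\|_\infty\prec n^{-1/2}.$$

Given the data outside $I$, the variables $D_i/\operatorname{tr}B-1$, $i\in I$, are i.i.d. Their mean is $\bar X^\top A\bar X$ and their $L^r$ norms are $\prec\tau$, so their average is $\prec\tau n^{-1/2}$. Outside the negligible event that some $|Z_i|$ exceeds $1/\tau$, we conclude that
$$\tau^{-1}\log(\hat\xi_i/d)=Z_i+N_i+\Delta_i(Z_i)-z_I,\qquad z_I\prec n^{-1/2}.\tag{11}$$

**Step 5. The risk.** Let $\hat\phi$ be the empirical characteristic function of the $n$ variables (11). Then
$$\hat\rho^*(\omega)=(1-|\omega/\Omega|^\beta)_+\,e^{\sigma_M^2\omega^2/2}\,\hat\phi(\omega).$$
Write
$$\hat\phi(\omega)=\rho^*(\omega)e^{-\sigma_M^2\omega^2/2}+\frac1n\sum_{i=1}^n\big(e^{\mathrm i\omega Z_i}-\rho^*(\omega)\big)e^{\mathrm i\omega N_i}+R(\omega).$$
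The whole vector $(N_i)$ is independent of $(Z_i)$. The middle term is therefore centred, with second moment at most $1/n$. By Plancherel's identity, the first two terms give a risk bounded by the expression in braces in the proposition.

It remains to show that $\mathbb E\int_{-\Omega}^\Omega|R|^2\le n^{\epsilon-1}$ for every $\epsilon>0$ and large $n$. Note that $\int(1+\omega^2)|\rho^*|^2\le C$ and $\Omega^3\le Cn$. Each fold contributes three terms to $R$.

- The first is $\rho^*n^{-1}\sum_{I}(e^{\mathrm i\omega N_i}-e^{-\sigma_M^2\omega^2/2})$. The $N_i$, $i\in I$, are i.i.d. given $S$. By (10), this term is $\prec|\rho^*|(1+|\omega|)n^{-1/2}$.
- The second is $n^{-1}\sum_Ie^{\mathrm i\omega N_i}(e^{\mathrm i\omega(Z_i+\Delta_i(Z_i))}-e^{\mathrm i\omega Z_i})$. Condition on everything except $(Z_i)_{i\in I}$. The conditional mean has $L^2$ norm $\prec n^{-1/2}$, by Lemma 6. The conditional variance is $\prec\omega^2/n^2$.
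- The third is $(e^{-\mathrm i\omega z_I}-1)\,n^{-1}\sum_Ie^{\mathrm i\omega(Z_i+N_i+\Delta_i(Z_i))}$. By the preceding bounds, its squared $L^2$ norm on $[-\Omega,\Omega]$ has expectation at most $n^{\epsilon-1}(1+\Omega^3/n)$.

Each has the required size. $\square$

## B Proof of Proposition 4

We treat both versions together, writing $\sigma$ for $\sigma_{\rm inv}$ in the second. In this appendix, $k=\min(n,d)$, $v=\tau^2\sigma^2\asymp1/n$ and $t=\omega/\tau$. Thus $\|t\|_\infty\le C\sqrt{n\log n}$ and $\sigma^2|\omega|^2=v|t|^2$. Since $\liminf\lambda>0$, assumption (1) gives
$$k\ge \frac1{C\tau^2}\ge \frac n{C\Omega_n^2}\ge \frac{n^{3/5}}C .$$
Define $d_*$ by $v=2/d_*-2/d$. Then $d_*=\frac n3\{1-(1-\gamma)_+^3\}$ in the first version and $d_*=d(1-\gamma)$ in the second. In both, $d_*\asymp k$. We identify vectors of $\mathbb C^n$ with diagonal matrices.

**Step 1. A conditional Laplace transform.** Let $Q_j$ be an orthonormal basis of the span of the first $j$ columns of $G$. Define $\mathcal F_G$ from $G$ as $\mathcal F$ is defined from $Y$. For diagonal $\Lambda$ with positive real part, put $\delta_j=\det(Q_j^\top\Lambda Q_j)$ and $\delta_0=1$. We claim that
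$$\mathbb E\big[e^{-\frac12\sum_i(\Lambda_i-1)|G_i|^2}\,\big|\,\mathcal F_G\big]=\prod_{j\le k}\delta_j^{-p_j}=:\Psi_{\mathcal F_G}(\Lambda).\tag{12}$$
In the first version, $p_j=1$ for $j<k$ and $p_k=(|n-d|+1)/2$. In the second, $p_d=n/2$ and the other $p_j$ vanish.

By analytic continuation it suffices to consider real $\Lambda$. In the second version, (12) is the Wishart Laplace transform, by the polar decomposition of $G$.

In the first version, use the Bartlett decomposition $G=QR$, in which $Q$ and the columns of $R$ are independent. For $j\le k$, the nonzero part $r\in\mathbb R^j$ of column $j$ has density proportional to $r_j^{n-j}e^{-|r|^2/2}\mathbf 1_{r_j>0}$. It contributes the factor $\delta_j^{-1/2}(\delta_{j-1}/\delta_j)^{(n-j)/2}$. Each column with $j>n$ is standard Gaussian and contributes $\delta_n^{-1/2}$. The product of these factors is (12).

With $x_j=j/n$, direct summation gives
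$$\sum_jp_jx_j=\frac d2,\qquad\sum_jp_jx_j(1-x_j)\le\frac{d_*}2,\qquad\sum_{j<n}p_j\le n.\tag{13}$$
The middle sum equals $d_*/2-k/(6n^2)$ in the first version and $d_*/2$ in the second.

**Step 2. Shifting the contour.** Let $\varphi$ be the density of $u=\tau H\sim N(0,b^2\tau^2I_n)$. Given $u$, the density of $Y$ relative to the law of $G$ is $\prod_ie^{-du_i/2}\exp\{-\frac12(e^{-u_i}-1)|Y_i|^2\}$. Put $\Phi=\mathbb E[e^{\mathrm i\langle\omega,\eta\rangle}\mid\mathcal F]$. By (12) and Bayes' formula,
$$\Phi=e^{-\mathrm i\sum_i t_i}\;\frac{\int\varphi(u)\,e^{\mathrm i\langle t,u\rangle-\frac d2\sum_i u_i}\,\Psi_{\mathcal F}\big(e^{-u}(1-2\mathrm it/d)\big)\,du}{\int\varphi(u)\,e^{-\frac d2\sum_i u_i}\,\Psi_{\mathcal F}(e^{-u})\,du}.$$

In the numerator, shift $u$ to $u+\mathrm ivt$. This is allowed because $vt$ and $t/d$ are uniformly small, so the argument of $\Psi$ keeps a positive real part, and because $\varphi$ dominates the growth of the other factors.

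Put $\Lambda=e^{-\mathrm ivt}(1-2\mathrm it/d)$. Since $Y=e^{u/2}G$, we have $\Psi_{\mathcal F}(e^{-u}\Lambda)=\Psi_{\mathcal F}(e^{-u})\Psi_{\mathcal F_G}(\Lambda)$. Taking absolute values inside the integral and applying Jensen's inequality gives
$$\mathbb E|\Phi|^2\le\exp\Big\{-2v|t|^2+\frac{\sigma^2}{b^2}\,v|t|^2\Big\}\;\mathbb E|\Psi_{\mathcal F_G}(\Lambda)|^2.$$
Since $\sigma\le C$ and $b\to\infty$, it remains to prove
$$\log\mathbb E|\Psi_{\mathcal F_G}(\Lambda)|^2\le v|t|^2+o(|t|^2/n).\tag{14}$$

**Step 3. Expansion of the determinants.** Write $\Lambda=1-a-\mathrm iy$, where
$$a_i=1-\cos(vt_i)+\frac{2t_i}d\sin(vt_i),\qquad y_i=\sin(vt_i)+\frac{2t_i}d\cos(vt_i).$$
Uniformly in $i$,
$$2a_i=(1+o(1))\Big(\frac4{d_*^2}-\frac4{d^2}\Big)t_i^2,\qquad y_i=(1+o(1))\frac{2t_i}{d_*}.$$
In particular $0\le a_i\le Ct_i^2/(nk)$, and $\|a\|_\infty+\|y\|_\infty\to0$.

Let $A_j=Q_j^\top aQ_j$ and $r_j=\|Q_j^\top yQ_j\|_F$. Expand $\log\det$ to second order and use $\|A_j\|_F^2\le\|a\|_\infty\operatorname{tr}A_j$. For a deterministic sequence $\epsilon_n\to0$,
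$$-2\log|\delta_j|\le2(1+\epsilon_n)\operatorname{tr}A_j-(1-\epsilon_n)r_j^2\le F_j,$$
where
$$F_j=2(1+\epsilon_n)\operatorname{tr}A_j-(1-\epsilon_n)\,x_j|y|\,(2r_j-x_j|y|).$$

**Step 4. The mean.** We may take $Q_j$ to be the first $j$ columns of a Haar matrix in $SO(n)$. The projection $\Pi=Q_jQ_j^\top$ satisfies $\mathbb E\Pi_{11}=x_j$ and
$$\operatorname{Var}\Pi_{11}=\frac{2j(n-j)}{n^2(n+2)}\ge\frac{j(n-j)}{n(n-1)(n+2)}=\mathbb E\Pi_{12}^2.$$
Hence $\mathbb E\operatorname{tr}A_j=x_j\sum_ia_i$, and
$$\mathbb Er_j^2=(\mathbb E\Pi_{11}^2-\mathbb E\Pi_{12}^2)|y|^2+\mathbb E\Pi_{12}^2\Big(\sum_iy_i\Big)^2\ge x_j^2|y|^2.$$
The function $r_j$ is $2\|y\|_\infty$-Lipschitz. By (F2), $\mathbb Er_j\ge(x_j-Cn^{-1/2})|y|$.

Let $F=\sum_{j<n}p_jF_j$. Using $x_j\le k/n$, the last bound in (13) and $k\gg\sqrt n$, we get
$$\mathbb EF\le4|t|^2\sum_{j<n}p_j\Big\{\frac{x_j(1-x_j)}{d_*^2}-\frac{x_j}{d^2}\Big\}+o(|t|^2/n).$$
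If $d\ge n$, there is also the deterministic term
$$-2p_n\log|\delta_n|=-p_n\sum_i\log(1+4t_i^2/d^2)=-4p_n|t|^2/d^2+o(|t|^2/n),$$
which supplies the summand $j=n$. By (13), the total is at most $(2/d_*-2/d)|t|^2+o(|t|^2/n)$, and $2/d_*-2/d=v$.

**Step 5. Concentration.** The function $\operatorname{tr}A_j$ is $2|a|$-Lipschitz. The Lipschitz constant of $F$ is therefore at most
$$Cn\Big(|a|+\frac kn|y|\,\|y\|_\infty\Big)\le\frac{C\|t\|_\infty|t|}k.$$
By (F2), $\log\mathbb Ee^{F-\mathbb EF}\le C|t|^2(\log n)/k^2=o(|t|^2/n)$. This proves (14). $\square$

## C Proof of Theorem 1

We begin with part 3. If $d\ge n-1$, the sample is almost surely affinely independent. Any two such samples are related by an invertible affine map, so an invariant estimator is almost surely constant. But $\mathcal G_n$ eventually contains the generator with $Z\sim N(-\tau s^2/2,s^2)$, for every sufficiently large fixed $s$. Two values of $s$ give the claim.

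We prove parts 1 and 2 together, dropping the subscript "inv" in part 2. By passing to subsequences, we may assume that $\gamma\to\gamma_0$ and $\lambda\to\lambda_0$ in $[0,\infty]$.

### C.1 Upper bounds

Let $\lambda_M=\sigma_M\Omega_n$. If $\lambda_M$ is bounded, apply Proposition 3 with $\Omega=x\Omega_n$ and optimize over $x$. The risk is at most $(1+o(1))P(\lambda_M)\Omega_n^{-2\beta}$.

If $\lambda_M\to\infty$, use (5) with $0<\delta<1/(2\beta+1)$. The integral term is $o(\Omega^{-2\beta})$, as in the proof of Lemma 5. The squared remainder is at most $Cn^{2\epsilon-\delta}\sigma_M^{2\beta}$, which is also $o(\Omega^{-2\beta})$ when $2\epsilon<\delta$. Letting $\delta\to0$ gives the same bound as before.

Finally, (4) shows that $\lim_{M}\lim_n\sigma_M/\sigma=1$. If $\gamma_0=0$, this holds because $v_M\sim2/m$. If $\gamma_0>0$, it follows for the optimal weights from
$$\sum_{j\le k}(1-j/m)^2\sim\frac m3\{1-(1-k/m)^3\},$$
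and for the invariant weights from $v_M\sim2/(m-d)$. Lemma 5 completes the argument.

### C.2 Lower bounds

**Step 1. A family of generators.** Let $T=b^2=\sqrt{\log n}$. In Steps 3 and 4 we choose $\Omega$ such that the claimed risk is of order $\Omega^{-2\beta}$ and
$$\sqrt{\log n}/C\le\Omega\le C\Omega_n,\qquad\sigma\Omega\le C\sqrt{\log n}.\tag{15}$$
We also choose a band of frequencies inside $[\Omega/C,C\Omega]$. Let $e_1,\dots,e_J$ list the functions $\sqrt2\cos(\omega z)$ and $\sqrt2\sin(\omega z)$ for the frequencies $\omega\in(2\pi/T)\mathbb Z$ in that band. Let $\omega_j$ be the frequency of $e_j$. We will have $J\asymp T\Omega$.

Put $u_\theta=\sum_j\theta_je_j$ and $w_\theta=1+u_\theta$. Our priors on $\theta$ have independent centred coordinates, with equal variances at equal frequencies. They are supported in a ball $|\theta|^2\le CT\Omega^{-2\beta}$. On this ball,
$$\|u_\theta\|_\infty\le\sqrt2\sum_j|\theta_j|\le CT\Omega^{1/2-\beta}\to0 .$$

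Take $G,H,Y$ as in Section 4, and put
$$\ell_i=\tau^{-1}\log(|G_i|^2/d),\qquad\ell_i'=\tau^{-1}(|G_i|^2/d-1),\qquad\eta_i=H_i+\ell_i'.$$
If $\lambda_0=0$, we set $\ell_i'=\ell_i$ instead; Proposition 4 is not used in that case. By (1), $\mathbb Ee^{|\ell_1|}\le C$ and $\mathbb E(\ell_1'-\ell_1)^2\le C\tau^2$. If $\lambda_0>0$, then $\Omega\tau\le C\Omega_n^2/\sqrt n\to0$. So in all cases $\Omega^2\,\mathbb E(\ell_1'-\ell_1)^2\to0$.

Given $(G,H)$, let $V_1,\dots,V_n$ be independent, with densities $w_\theta(\cdot+\eta_i)/T$ on $[-T/2,T/2]$. The rows of $\operatorname{diag}(e^{\tau V_i/2})Y$ are i.i.d. and spherically symmetric. Let $\kappa_0$ be the uniform density on $[-T/2,T/2]$, let $\varphi_b$ be the $N(0,b^2)$ density, and let $\kappa=\kappa_0*\varphi_b$. The standardized log-radius $V_1+H_1+\ell_1$ has density
$$\rho_\theta(z)=\mathbb E\big[\kappa(z-\ell_1)\,w_\theta(z+\ell_1'-\ell_1)\big].$$

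*Normalization and tails.* The constraint $\mathbb E\xi=d$ turns $\rho_\theta$ into $\rho_\theta(\cdot+z_\theta)$, where $z_\theta=\tau^{-1}\log\int e^{\tau z}\rho_\theta$. We have $z_0=O(\tau T^2)=o(1)$. Integrating first over $H_1$ gives
$$|z_\theta-z_0|\le C\tau^{-1}e^{-b^2\Omega^2/C}=o(1/n).$$
Moreover $\int e^{|z|}\rho_\theta(z+z_\theta)\,dz\le Ce^{(T+b^2)/2}\le n$.

*Smoothness.* Let $u$ be $T$-periodic with mean square $\langle u^2\rangle$. The function $\kappa_0*|\varphi_b^{(j)}|$ dominates $|\kappa^{(j)}|$. It is bounded by $\|\varphi_b^{(j)}\|_1/T$, and its periodization equals this constant. Hence
$$\int(\kappa^{(j)}u)^2\le\|\varphi_b^{(j)}\|_1^2\,\langle u^2\rangle/T.$$
Here $\|\varphi_b\|_1=1$ and $\|\varphi_b^{(j)}\|_1=O(b^{-j})$. Leibniz's rule and Minkowski's inequality give
$$\|\rho_\theta^{(\beta)}\|_2\le(1+o(1))\Big(\frac1T\sum_j\omega_j^{2\beta}\theta_j^2\Big)^{1/2}+o(1).\tag{16}$$
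Under our priors, the sum in parentheses will stay below a constant smaller than $L^2$ with probability tending to one. On that event the generator belongs to $\mathcal G_n$.

*Linearization.* Put $\bar\rho_\theta=\rho_0+\kappa_0u_\theta$, so that $\|\bar\rho_\theta-\bar\rho_{\theta'}\|_2^2=|\theta-\theta'|^2/T$. Under the prior,
$$\mathbb Eu_\theta(z)^2=\mathbb E|\theta|^2,\qquad \mathbb E(u_\theta(z+y)-u_\theta(z))^2\le C\Omega^2y^2\,\mathbb E|\theta|^2.$$
Also $\|\kappa(\cdot-y)-\kappa_0\|_2^2\le2(b+|y|)/T^2$. By Jensen's inequality,
$$\mathbb E\|\rho_\theta-\bar\rho_\theta\|_2^2\le\frac{C\,\mathbb E|\theta|^2}T\Big\{\frac bT+\Omega^2\,\mathbb E(\ell_1'-\ell_1)^2\Big\}=o(\Omega^{-2\beta}).\tag{17}$$

**Step 2. Removing the covariance.** Consider data matrices $\operatorname{diag}(e^{\tau V_i/2})YA$ with $A$ invertible. Their rows are elliptical, with the generator just constructed.

Given an estimator $\hat\rho$, project $\hat\rho(\cdot-z_0)$ onto the convex set $\{\bar\rho_\theta:|\theta|^2\le CT\Omega^{-2\beta}\}$. This defines an estimator $\hat\theta$ whose loss $|\hat\theta-\theta|^2/T$ is always $O(\Omega^{-2\beta})$. By Step 1, the maximal risk of $\hat\rho$ is at least
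$$\mathbb E|\hat\theta-\theta|^2/T-o(\Omega^{-2\beta}),$$
whatever the law of an independently drawn $A$.

We claim that the expectation can be replaced by $\mathcal B_n$, the Bayes risk for estimating $\theta$ from $(V,\mathcal F)$. For part 2 this is immediate. An invariant estimator depends only on the column space of the data, which is determined by $(V,\mathcal F)$.

For part 1, write $Y=QR$, where the $n\times d$ matrix $Q$ is a function of $\mathcal F$ and $R$ is invertible and upper triangular. If $d>n$, pad $Q$ with zero columns and complete $R$ by an identity block. Draw $A$ from the law $\pi_r$ of (F3). As $r\to\infty$ with $n$ fixed, the total variation distance between the laws of $(\theta,V,Q,RA)$ and $(\theta,V,Q,A)$ tends to zero, by dominated convergence. The loss is bounded, so the claim follows.

**Step 3. The case $\lambda_0=\infty$.** Fix a small $\delta>0$. Define $\Omega$ by $\sigma^2\Omega^2=(1+\delta)\log\lambda^{2\beta+1}$, and use the band $[\Omega,(1+\delta)\Omega]$. Since $\lambda^{2\beta+1}=n\sigma^{2\beta+1}$ and $\sigma\le C$, condition (15) holds. Let $\theta_j=\pm\alpha$ with fair signs, where
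$$J\alpha^2/T=(1-\delta)L^2\{(1+\delta)\Omega\}^{-2\beta}.$$
The sum in (16) is then at most $(1-\delta)L^2$.

The likelihood ratio of $(V,\mathcal F)$ relative to $\theta=0$ is $\mathbb E_0[\prod_iw_\theta(V_i+\eta_i)\mid V,\mathcal F]$. Under $\theta=0$, the vector $V$ is uniform and independent of $(\eta,\mathcal F)$. Parseval's identity in $V$ and Proposition 4 bound the second moment of this ratio by
$$\big(1+|\theta|^2e^{-(1-o(1))\sigma^2\Omega^2}\big)^n .$$
The logarithm of this expression bounds the Kullback–Leibler divergence, and hence the mutual information between $\theta$ and $(V,\mathcal F)$. Since $n|\theta|^2/J\le Cn\Omega^{-2\beta-1}\le C\lambda^{2\beta+1}$, that information is $o(J)$.

The coordinates of $\theta$ are independent. Pinsker's inequality therefore gives
$$\sum_j\mathbb E\big(\mathbb E[\theta_j\mid V,\mathcal F]\big)^2\le2\alpha^2\sum_jI(\theta_j;V,\mathcal F)\le2\alpha^2I(\theta;V,\mathcal F)=o(J\alpha^2).$$
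Thus $\mathcal B_n\sim J\alpha^2/T$. Letting $\delta\to0$ gives the lower bound (3).

**Step 4. The case $\lambda_0<\infty$.** Let $x>0$ solve
$$\frac1{2\pi}\int_{-x}^xe^{\lambda_0^2y^2}|y|^\beta(x^\beta-|y|^\beta)\,dy=L^2.\tag{18}$$
Take $\Omega=x\Omega_n$ and the band $[\delta\Omega,(1-\delta)\Omega]$. We first show that the Fisher information for $\theta_j$ in $(V,\mathcal F)$ satisfies
$$I_j(\theta)\le n\big(e^{-\sigma^2\omega_j^2}+o(1)\big),\tag{19}$$
uniformly in $j$ and in $\theta$ in the ball.

Choose $p\to0$ with $p\ge\|u_\theta\|_\infty$. Fix $\theta$, and for small $\epsilon$ write
$$w_\theta+\epsilon e_j=(u_\theta+p)+(1-p+\epsilon e_j).$$
Regard this as a mixture, and *mark* the index $i$ when $V_i$ comes from the first component. The marks have probability $p$ and are independent of $(G,H)$. Revealing them can only increase the Fisher information for $\epsilon$.

Let $\mathcal S$ consist of the marks and the marked $V_i$. At $\epsilon=0$, the unmarked $V_i$ are uniform and independent of everything else. The score is
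$$(1-p)^{-1}\sum_{i\text{ unmarked}}\mathbb E[e_j(V_i+\eta_i)\mid V,\mathcal F,\mathcal S],$$
and its terms are orthogonal. Hence
$$(1-p)^2I_j(\theta)\le\sum_i\mathbb E\big|\mathbb E[e^{\mathrm i\omega_j\eta_i}\mid\mathcal F,\mathcal S]\big|^2=\mathbb E\sum_i\cos\omega_j(\eta_i-\eta_i'),\tag{20}$$
where $\eta'$ is a conditionally independent copy of $\eta$ given $(\mathcal F,\mathcal S)$. The right-hand side is at most $n$, which proves (19) if $\lambda_0=0$.

If $\lambda_0>0$, let $\mathbb Q$ be the law under which $\eta$ and $\eta'$ are instead drawn independently given $\mathcal F$ alone. The divergence of the actual law from $\mathbb Q$ is $2I(\eta;\mathcal S\mid\mathcal F)$. This is at most $2np\log2$, because a marked $V_i$ has conditional density at most $2/T$. Expanding the cosines into exponentials and applying Proposition 4 gives
$$\mathbb E_{\mathbb Q}\prod_i\{1+\sqrt p\cos\omega_j(\eta_i-\eta_i')\}\le\big(1+\sqrt p\,e^{-(1-o(1))\sigma^2\omega_j^2}\big)^n.$$
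Apply the entropy inequality $\mathbb E\log\Xi\le\operatorname{KL}+\log\mathbb E_{\mathbb Q}\Xi$ to this product $\Xi$, and use $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. The right-hand side of (20) is then at most
$$n\big(e^{-(1-o(1))\sigma^2\omega_j^2}+3\sqrt p\big),$$
which proves (19).

Now take $\theta_j=\alpha_j\vartheta_j$, where
$$\alpha_j^2=n^{-1}e^{\sigma^2\omega_j^2}\{(\Omega/\omega_j)^\beta-1\}.$$
The $\vartheta_j$ are i.i.d., centred and of variance one, with a smooth compactly supported density of Fisher information at most $1+\delta$. This prior is supported in a ball of the required size. By (18) and the law of large numbers, the sum in (16) converges in probability to a constant smaller than $L^2$.

Since $\sigma\omega_j$ is bounded, (19) and (F4) give
$$\mathcal B_n\ge\frac{1-o(1)}{1+\delta}\cdot\frac1{nT}\sum_je^{\sigma^2\omega_j^2}\{1-(\omega_j/\Omega)^\beta\}.$$
Multiply by $\Omega_n^{2\beta}$, let $n\to\infty$, and then let $\delta\to0$. By (18), the right-hand side tends to
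$$\frac1{2\pi}\int_{-x}^xe^{\lambda_0^2y^2}(1-|y/x|^\beta)\,dy=\frac{L^2}{x^{2\beta}}+\frac1{2\pi}\int_{-x}^xe^{\lambda_0^2y^2}(1-|y/x|^\beta)^2dy\ge P(\lambda_0).\qquad\square$$

## D Technical results

### D.1 Two lemmas

**Lemma 5.** *The function $P$ is positive, continuous and strictly increasing on $[0,\infty)$. It satisfies $P(r\lambda)\le r^{2\beta}P(\lambda)$ for $r\ge1$, and*
$$P(\lambda)\sim L^2\big(\lambda^2/\log\lambda^{2\beta+1}\big)^\beta\qquad(\lambda\to\infty).$$

*Proof.* The infimum in (2) is attained, which gives positivity and strict monotonicity. Replacing $x$ by $x/r$ gives the inequality, and hence continuity on $(0,\infty)$. Continuity at $0$ follows from monotonicity and upper semicontinuity.

If $\lambda^2x^2=(1-\delta)\log\lambda^{2\beta+1}$, the integral in (2) is at most $2x\lambda^{(1-\delta)(2\beta+1)}=o(x^{-2\beta})$. If $\lambda^2x^2\ge(1+\delta)\log\lambda^{2\beta+1}$, it is at least $C_\delta^{-1}\lambda^{(1+\delta/2)(2\beta+1)-1}$, which is much larger than $\lambda^{2\beta}$. For smaller $x$, keep only the first term of (2). Letting $\delta\to0$ gives the equivalence. $\square$

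**Lemma 6.** *Let $Z$ have density $\rho$, and let $\Delta$ be Lipschitz with $\|\Delta\|_\infty,\|\Delta'\|_\infty\le\epsilon\le1/2$. The density $\tilde\rho$ of $Z+\Delta(Z)$ satisfies $\|\tilde\rho-\rho\|_2\le C\epsilon(\|\rho\|_2+\|\rho'\|_2)$.*

*Proof.* A change of variables gives
$$\|\tilde\rho-\rho\|_2^2=\int\Big|\frac{\rho(z)}{1+\Delta'(z)}-\rho(z+\Delta(z))\Big|^2(1+\Delta'(z))\,dz.$$
It remains to use $|\rho(z+\Delta(z))-\rho(z)|^2\le\epsilon\int_{z-\epsilon}^{z+\epsilon}(\rho')^2$. $\square$

### D.2 Results quoted from the literature

**(F1)** [14] If $W$ is a $j\times j$ Wishart matrix with identity scale and $m>j+3$ degrees of freedom, then
$$\mathbb EW^{-1}=\frac{I_j}{m-j-1},\qquad\mathbb E\operatorname{tr}W^{-2}=\frac{j(m-1)}{(m-j)(m-j-1)(m-j-3)}.$$

**(F2)** [11, Chapter 5] If $F$ is $\mathcal L$-Lipschitz on $SO(n)$ for the Frobenius norm, then under Haar measure $\operatorname{Var}F\le C\mathcal L^2/n$ and $\mathbb Ee^{F-\mathbb EF}\le e^{C\mathcal L^2/n}$, with an absolute constant $C$.

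**(F3)** [3] The group of invertible upper triangular $d\times d$ matrices is solvable, hence amenable. It therefore carries probability laws $\pi_r$ such that, for each fixed element $R$ and $A\sim\pi_r$, the total variation distance between the laws of $RA$ and $A$ tends to zero as $r\to\infty$.

**(F4)** [7] Consider a smooth one-parameter model with Fisher information at most $I$, and a smooth compactly supported prior density with Fisher information $\mathcal I$. Every estimator has Bayes quadratic risk at least $1/(I+\mathcal I)$. We apply this to one coordinate at a time, given the others; our likelihood is a strictly positive polynomial in $\theta$.
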